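\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\Scan}{\mathsf{Scan}}
\newcommand{\Follow}{\mathsf{Follow}}

\begin{document}
\begin{frontmatter}

\title{The Price of Noise in Query Learning\\ Is Constant for Every VC Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study exact learning with label queries when each answer is flipped independently with a fixed probability. Repeating every query turns a noise-free learner that makes $D$ queries into a noise-tolerant learner that makes $O(D\log D)$ queries. We determine when this growing overhead can be avoided. For every class of VC dimension $d$, noise increases the query complexity by a factor of $O(d\log(2d))$, independently of $D$ and of the size of the class. Hence a class has bounded overhead on all finite pools if and only if its VC dimension is finite. For Littlestone dimension $\ell$, the factor is $O(\log(2\ell))$. A single construction shows that the second bound is tight and that the first is tight up to $\log d$. The upper bounds treat a noisy oracle as a nearly exact oracle whose cost depends on its response.
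\end{abstract}

\begin{keyword}
Exact learning, noisy queries, VC dimension, response-dependent costs
\end{keyword}

\end{frontmatter}

\section{Introduction}

We study the problem of identifying an unknown hypothesis from a known class by asking for the labels of points \cite{Angluin88}. The learner selects each query after seeing the earlier answers, and it wishes to make few queries. Each answer is wrong with a fixed probability, independently of the other answers, and a query may be repeated. This models, for instance, pool-based active learning with a crowd of annotators, and diagnosis with imperfect tests.

If a class can be learned with $D$ exact answers, then it can be learned with $O(D\log D)$ noisy ones, by repeating each query and taking a vote \cite{Sakakibara91,Kaariainen06}. The logarithm is necessary for the class of all labelings of $D$ points \cite{FeigeRaPeUp94}. It is unnecessary for thresholds on a line \cite{BurnashevZi74,FeigeRaPeUp94,BenOrHa08} and for singletons \cite{FeigeRaPeUp94}. This leaves the question of which classes can be learned under noise with only a constant factor more queries than their own noise-free optimum.

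Earlier positive results rely on special structure. Backtracking \cite{FeigeRaPeUp94} needs a cheap way to check the current position in a search. Noise-tolerant generalized binary search is optimal under geometric conditions on the class \cite{Nowak11}, and related results hold for search in graphs \cite{EmamjomehKeSi16}. The corresponding question for evaluating Boolean functions is studied in \cite{KenyonKi94,GuLiXu25}. For exact learning, a recent preprint gives a lower bound in terms of the average degree of the one-inclusion graph \cite[Appendix G]{Coding26}. To our knowledge, repetition has remained the best general upper bound on the overhead, even for classes of constant VC dimension.

We answer the question by showing that the overhead is $O(d\log(2d))$ for every class of VC dimension $d$. It follows that finite VC dimension is necessary and sufficient for a bounded overhead on all finite pools. We also prove a bound of $O(\log(2\ell))$ for Littlestone dimension $\ell$. Both bounds come from simulations of an arbitrary decision tree, so they apply to any noise-free querying strategy, whatever its goal. The class of all labelings suggests that the right dependence on $d$ might be $\log d$. We show that this is false: the overhead can be $\Omega(d)$.

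Our starting point is the work of Sabato on response-dependent costs \cite{Sabato18}. There, responses are exact, and an action is scored by its worst ratio, over the possible responses, between the progress made by a response and the cost of that same response. Thus an expensive response is harmless if it makes enough progress. We use this principle to design actions, although every query in our problem has unit cost. Noise lets the learner choose which verdict on a label will be cheap to obtain, and we arrange for each expensive outcome to pay for itself.

Several other tools have known sources. Asymmetric sequential tests are due to Wald \cite{Wald45}, and are used for noisy queries in \cite{GuLiXu25}. We use a weighted form of the backtracking walk of \cite{FeigeRaPeUp94}. Our induction is related to the proof of Sauer's lemma \cite{Sauer72}, and to the inference of labels from shattering in \cite{Hanneke12,GoelHaMoSh23}. The lower bound adapts the tree mechanism for private counting \cite{DworkNaPiRo10,ChanShSo11}.

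Section~\ref{sec:defs} fixes the model, and Section~\ref{sec:costs} converts noise into response-dependent costs. Section~\ref{sec:bounds} proves the two upper bounds and the lower bound. Section~\ref{sec:conc} lists the remaining questions.

\section{Definitions and Preliminaries}\label{sec:defs}

Let $\cX$ be a finite domain, let $\cH\subseteq\{0,1\}^{\cX}$ with $|\cH|\ge2$, and let $h^*$ be the unknown target. A \emph{noisy query} at $x$ returns $h^*(x)$ with probability $1-\eta$ and $1-h^*(x)$ otherwise, independently of the past. The rate $\eta\in(0,\frac12)$ is fixed and known, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\eta$. Logarithms are to base $2$, and $\lambda:=\eta/(1-\eta)$.

A \emph{pair} is an element $(x,y)\in\cX\times\{0,1\}$. It is \emph{true} if $y=h^*(x)$, and \emph{false} otherwise. A list of pairs is true if all its pairs are true, and false otherwise. A \emph{decision tree} is a binary tree whose internal nodes are labeled by points and whose edges are labeled by answers. We view a path as a list of pairs, so exactly one root-to-leaf path is true. By adding redundant queries, we may assume that all leaves have the same depth.

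Let $D(\cH)$ be the least depth of a decision tree that identifies every $h^*\in\cH$. Let $N(\cH)$ be the least worst-case expected number of noisy queries of a randomized learner that identifies every $h^*\in\cH$ with probability at least $2/3$. The \emph{price of noise} is
\[
\price(\cH):=N(\cH)/D(\cH).
\]

We write $\VC(\cH)$ for the VC dimension and $\Ldim(\cH)$ for the Littlestone dimension, with $\Ldim(\emptyset)=-1$. We use the following standard facts.
\begin{itemize}
\item A class of VC dimension $d\ge1$ induces at most $(ek/d)^d$ labelings on any $k\ge d$ points \cite{Sauer72}.
\item For a nonempty class $V$ and a point $x$, at least one of the two classes $V_{x,y}:=\{h\in V\mid h(x)=y\}$ has a smaller Littlestone dimension than $V$. Moreover, $\Ldim(V)$ is at most the mistake bound of any deterministic online learner for $V$ \cite{Littlestone88}.
\end{itemize}

\subsection{An example}

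Let $\cH$ consist of the labelings that halfplanes induce on a pool of $n$ points in the plane. If the points are collinear, then $D(\cH)=\Theta(\log n)$, and noisy binary search applies. If they are in convex position, then $D(\cH)=n$. In this case the all-zero labeling has $n$ neighbors that each differ from it at one point, so no short check can reveal an earlier mistake. A general pool can mix the two behaviors at many scales, and one wrong answer can send a learner into a long run of useless queries. Our results show that $O(D(\cH))$ noisy queries suffice on every pool. The same holds for halfspaces in any fixed dimension.

\section{From noise to response-dependent costs}\label{sec:costs}

The following standard test \cite{Wald45} takes a pair and either \emph{confirms} or \emph{refutes} it. The costs of the two cases can be set separately.

\begin{lemma}\label{lem:test}
For $\alpha,\beta\in(0,\frac12]$ there is an \emph{$(\alpha,\beta)$-test} with the following properties. On a true pair, it refutes with probability at most $\alpha$, and makes $O(\log(1/\beta))$ queries in expectation. On a false pair, it confirms with probability at most $\beta$, and makes $O(\log(1/\alpha))$ queries in expectation.
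\end{lemma}
\begin{proof}
Let $a,b$ be the least integers with $\lambda^a\le\alpha$ and $\lambda^b\le\beta$. Given $(x,y)$, query $x$ repeatedly. Let $S$ be the number of answers equal to $y$ minus the number of other answers. Confirm when $S=b$, and refute when $S=-a$. If the pair is true, then $\lambda^S$ is a martingale, so $-a$ is reached with probability at most $\lambda^a$. The drift of $S$ is $1-2\eta$, so by Wald's identity the expected duration is at most $b/(1-2\eta)$. The other case is symmetric.
\end{proof}

Taking $\alpha=\beta=1/(3D)$ at every node of a tree gives the repetition bound. This choice pays the high cost for both verdicts. If refutations are rare, it is better to make confirmations cheap. The simplest instance is the following version of the noisy OR bound of \cite{FeigeRaPeUp94}.

\begin{lemma}\label{lem:scan}
For $\epsilon\in(0,\frac12]$ there is a procedure $\Scan_\epsilon$ that receives a list of $n$ pairs, and reports the first false pair or that there is none. It errs with probability at most $\epsilon$, and makes $O(n\log(1/\epsilon))$ queries in expectation.
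\end{lemma}
\begin{proof}
An empty list needs no queries. Otherwise, apply the $(\frac{\epsilon}{2n},\frac{\epsilon}{2})$-test to the pairs in order, and stop at the first refutation. An error requires refuting a true pair or confirming the first false pair, which has probability at most $\epsilon$. Each test of a false pair ends the scan with probability at least $\frac12$, so there are at most two such tests in expectation. The expected cost is therefore $O(n\log(1/\epsilon)+\log(n/\epsilon))=O(n\log(1/\epsilon))$.
\end{proof}

\begin{lemma}\label{lem:retry}
Suppose that a procedure outputs a list of pairs that is false with probability at most $q\le\frac14$. Let $\epsilon\le\frac14$, and repeat the procedure independently until $\Scan_\epsilon$ reports no false pair in its output. Then the expected number of attempts is at most $1/(1-q-\epsilon)$, and the final output is false with probability at most $\epsilon$.
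\end{lemma}
\begin{proof}
An attempt is accepted with probability at least $1-q-\epsilon\ge\frac12$. It is both false and accepted with probability at most $q\epsilon$.
\end{proof}

\section{Nearly tight bounds on the price of noise}\label{sec:bounds}

We first bound the price of noise using the Littlestone dimension, which limits the total number of expensive verdicts. The VC dimension gives no such limit, and it requires a different argument. We then give one lower bound for both cases.

\subsection{An upper bound for the Littlestone dimension}

\begin{theorem}\label{thm:ldim}
Let $\ell=\Ldim(\cH)$, let $T$ be a decision tree of depth $m\ge1$, and let $\delta\in(0,\frac12]$. There is an algorithm that, for every $h^*\in\cH$, finds the true path of $T$ with probability at least $1-\delta$, using $O(m\log(2\ell/\delta))$ noisy queries in expectation. In particular, $\price(\cH)=O(\log(2\ell))$.
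\end{theorem}
\begin{proof}
Let $r=\min(\ell,m)$, and start at the root with $V=\cH$. At a node labeled $x$, choose $y$ that maximizes $\Ldim(V_{x,y})$, and apply the $(\frac{\delta}{2m},\frac{\delta}{2r})$-test to $(x,y)$. If the pair is confirmed, follow the edge $y$ and leave $V$ unchanged. If it is refuted, follow the edge $1-y$ and set $V\leftarrow V_{x,1-y}$. Halt if $V$ becomes empty.

Every refutation lowers $\Ldim(V)$. Until the first wrong verdict we have $h^*\in V$, so at most $r$ false pairs are tested up to and including that verdict. The error probability is thus at most $m\cdot\frac{\delta}{2m}+r\cdot\frac{\delta}{2r}=\delta$.

Any run has at most $r+1$ refutations, so the expected number of tests of false pairs is at most $2(r+1)$. The expected cost is $O(m\log(2r/\delta)+r\log(2m/\delta))$. The claim follows since $r\log(m/r)\le m$.
\end{proof}

\subsection{An upper bound for the VC dimension}

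The following is our main result.

\begin{theorem}\label{thm:vc}
Let $d=\VC(\cH)$, let $T$ be a decision tree of depth $m\ge1$, and let $\delta\in(0,\frac14]$. There is an algorithm that, for every $h^*\in\cH$, finds the true path of $T$ with probability at least $1-\delta$, using
\[
O\big(m\,(d\log(2d)+\log(1/\delta))\big)
\]
noisy queries in expectation. In particular, $\price(\cH)=O(d\log(2d))$.
\end{theorem}

On a shattered pool of $n$ points we have $D=n$, while $\Omega(n\log n)$ noisy queries are needed even to compute the parity of the labels \cite{FeigeRaPeUp94}. Theorem~\ref{thm:vc} therefore gives a characterization.

\begin{corollary}
A class over an arbitrary domain has a uniformly bounded price of noise on its restrictions to finite pools if and only if its VC dimension is finite.
\end{corollary}

The difficulty is that the learner cannot afford to keep rechecking its whole path. It will recheck only a \emph{watch list} $R$, and will advance using a recursive action with two kinds of responses. One response is a further piece of the path. The other is a short tuple of pairs that determines a quarter of the labels in $R$, so that these no longer need watching. Both responses make progress in proportion to their cost. To set up the recursion, we replace the class by a more flexible object.

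\begin{definition}
Let $k\ge0$. A set $\cA\subseteq(\cX\times\{0,1\})^k$ is a \emph{sparse $k$-family} if, for every $(x_1,\ldots,x_k)\in\cX^k$, fewer than $(3/2)^k$ label vectors $(y_1,\ldots,y_k)$ satisfy $((x_1,y_1),\ldots,(x_k,y_k))\in\cA$. A $k$-tuple of pairs that is not in $\cA$ is a \emph{violation} of $\cA$.
\end{definition}

For $k\ge1$, a $(k-1)$-tuple of pairs $Z$, a point $x$, and a nonempty list of pairs $R$, define
\[
e(Z,x):=|\{y\mid (Z,(x,y))\in\cA\}|,\qquad
\cA_R:=\Big\{Z\ \Big|\ \frac1{|R|}\sum_{(x,y)\in R}e(Z,x)\ge\frac32\Big\}.
\]
Lists may contain repetitions, and each occurrence of a pair is treated separately.

\begin{lemma}\label{lem:drop}
If $\cA$ is a sparse $k$-family with $k\ge1$, then $\cA_R$ is a sparse $(k-1)$-family. If $Z$ is a violation of $\cA_R$, then more than $|R|/4$ of the pairs $(x,y)\in R$ have $e(Z,x)\le1$.
\end{lemma}
\begin{proof}
Fix $k-1$ points and let $Z$ range over their labelings. For every $x$ we have $\sum_Ze(Z,x)<(3/2)^k$. Averaging over $R$ shows that fewer than $(3/2)^{k-1}$ of these labelings are in $\cA_R$. For the second claim, if at least three quarters of the pairs had $e(Z,x)=2$, then $Z$ would be in $\cA_R$.
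\end{proof}

The next lemma is the central step. It makes no assumption on the target, which allows us to apply it to the families $\cA_R$.

\begin{lemma}\label{lem:main}
Let $K\ge1$ be an integer, $w_0:=250K$ and $\epsilon:=1/w_0^2$. For $0\le k\le K$ there is a procedure $\Follow_k(\cA,T)$ such that the following holds for every sparse $k$-family $\cA$, every tree $T$ of depth $m\ge1$, and every $h^*:\cX\to\{0,1\}$.
\begin{enumerate}
\item The output is a root-to-leaf path of $T$ or a violation of $\cA$.
\item The output is true with probability at least $1-\epsilon$.
\item The expected number of queries is at most $C_km$, where $C_0=0$ and
\[
C_k=(1+O(1/K))\,C_{k-1}+O(\log w_0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. A sparse $0$-family is empty, so $\Follow_0$ returns the empty tuple. Let $k\ge1$. To advance \emph{directly} in $T$ means to decide each node by an $(\epsilon/w_0,\epsilon/w_0)$-test. If $m\le w_0$, advancing directly to a leaf satisfies the lemma. Assume that $m>w_0$. We describe one attempt, which will be repeated using Lemma~\ref{lem:retry}.

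\medskip\noindent\emph{States.}
A state consists of a path $P$ from the root, a watch list $R$, a list of \emph{retired} pairs, and possibly a recorded violation of $\cA$. Each retired pair carries a $(k-1)$-tuple of pairs, called its \emph{reason}. In the initial state all of these are empty. The \emph{weight} of a state is $w:=\max(|R|,w_0)$. A state is \emph{terminal} if $|P|=m$ or it has a recorded violation. It is \emph{sound} if $R$ is true. Soundness does not require $P$ to be true.

The successor of a terminal state is a copy of that state. The successor of a non-terminal state is computed as follows, with $g:=\min(w,m-|P|)$.
\begin{enumerate}
\item If $|R|<w_0$, extend $P$ directly by $g$ edges and go to step 4.
\item Otherwise, repeatedly call $\Follow_{k-1}(\cA_R,T')$, and append each returned path to $P$. Here $T'$ is the subtree at the current end of $P$, cut at depth $\lceil w/w_0\rceil$, or at a smaller depth if this is needed to keep the total extension at most $g$. Stop when $P$ has grown by $g$ edges, or when a call returns a violation $Z$ of $\cA_R$.
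\item If a violation $Z$ was returned, use Lemma~\ref{lem:drop} to select $\lceil w/4\rceil$ pairs $(x,y)\in R$ with $e(Z,x)\le1$. If one of them has $(Z,(x,y))\notin\cA$, record this violation. Otherwise, move all of them from $R$ to the retired list, with reason $Z$.
\item Append to $R$ the \emph{new pairs}: those just added to $P$, and those of $Z$ if it was returned.
\end{enumerate}
By step 3, a pair $(x,y)$ that is retired with reason $Z$ satisfies
\begin{equation}\label{eq:reason}
(Z,(x,1-y))\notin\cA.
\end{equation}
At most $\lceil w/4\rceil$ pairs leave $R$, and at most $w+k$ enter it. Hence the successor has weight between $w/2$ and $3w$.

We measure progress by $\Phi:=9|P|-8|R|$. Consider a non-terminal state of weight $w$ whose successor is also non-terminal. If no violation was returned, then $|P|$ and $|R|$ both grow by $w$. Otherwise, $|P|$ grows by some $j\ge0$, and $|R|$ changes by $j+k-1-\lceil w/4\rceil\le j-w/8$. In both cases $\Phi$ grows by at least $w$, and the inequality $|R|\le|P|$ is preserved. Thus non-terminal states have weight at most $m$, and all states have weight at most $3m$. Since $\Phi$ starts at $0$ and is at most $9m$, every sequence of successors from the initial state satisfies
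\begin{equation}\label{eq:total}
\text{the total weight of its non-terminal states is at most }10m.
\end{equation}

\medskip\noindent\emph{The walk.}
An attempt keeps a stack of states, which initially holds the initial state. While the total weight of the stack is less than $20m$, it performs the following iteration. It applies $\Scan_\epsilon$ to the watch list of the top state. If a false pair is reported, it pops that state. Otherwise, it computes a successor with fresh queries and pushes it. The initial state is never popped, since its watch list is empty.

The total weight never exceeds $23m$. By \eqref{eq:total}, when the walk stops, the top of the stack consists of copies of one terminal state, of total weight at least $10m$. Call this the \emph{final state}.

Let $w_i$ be the weight of the top state at the start of iteration $i$. Call the iteration \emph{faulty} if its scan errs or it produces a false new pair. Computing a successor takes at most $w_0$ calls or direct tests. Hence, given the past, an iteration is faulty with probability at most $\epsilon+w_0\epsilon\le p:=2/w_0$. An iteration that is not faulty pops the top state if it is unsound, and pushes a sound state otherwise.

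Let $\Psi$ be the total weight of the sound states on the stack minus the total weight of the unsound ones. Iteration $i$ increases $\Psi$ by at least $w_i/2$ if it is not faulty, and decreases it by at most $3w_i$ in any case. Its conditional expected increase is therefore at least $(1-p)w_i/2-3pw_i\ge w_i/4$. Initially $\Psi\ge0$, and always $\Psi\le23m$. Sum over the first $t$ iterations and let $t\to\infty$. Writing $F$ for the sum of $w_i$ over the faulty iterations, we get
\begin{equation}\label{eq:walk}
\E\sum_iw_i\le92m,\qquad \E F\le92pm=184m/w_0.
\end{equation}
In particular, the walk stops almost surely.

Unsound states are pushed only in faulty iterations, so their total weight over the whole walk is at most $3F$. Sound states are popped only in faulty iterations, so the total weight of all popped states is at most $4F$. If the final state is unsound then $3F\ge10m$. By \eqref{eq:walk} and Markov's inequality, this has probability at most $56/w_0$.

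\medskip\noindent\emph{The output.}
If the final state has a recorded violation, output it. Otherwise, apply $\Scan_\epsilon$ to its retired pairs, listed in reverse order of retirement. If no false pair is reported, output $P$. If a pair $(x,y)$ with reason $Z$ is reported, output $(Z,(x,1-y))$, which is a violation by \eqref{eq:reason}.

Suppose that the final state is sound, and that this last scan, if performed, is correct. We show that the output is true. The pairs of a recorded violation all lie in $R$, so they are true. For the other cases, note that every pair of $P$ or of a reason entered $R$, and is either still there or retired. If no retired pair is false, it follows that $P$ is true. Otherwise, the reported pair $(x,y)$ is the last false pair that was retired. The pairs of its reason $Z$ entered $R$ after it was retired. Each of them is still in $R$ or was retired later, so $Z$ is true. Hence $(Z,(x,1-y))$ is true.

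Thus the output of an attempt is false with probability at most $q:=57/w_0\le\frac14$.

\medskip\noindent\emph{The cost.}
The scan and the direct tests of iteration $i$ cost $O(w_i\log w_0)$ in expectation. By \eqref{eq:total}, the final state has at most $10m$ retired pairs. Therefore, by \eqref{eq:walk}, the queries outside the recursive calls cost $O(m\log w_0)$ in expectation.

Given the past, a recursive call on a tree of depth $b$ costs at most $C_{k-1}b$ in expectation. It remains to bound the total depth of the calls. The calls that created a state have total depth at most the weight of its predecessor, which is at most twice its own weight. Hence the popped states account for a depth of at most $8F$.

For the states that remain on the stack, we charge each call according to its response. The calls that returned paths have total depth at most $m$. Each non-terminal state of weight $w$ contributes at most one call that returned a violation, of depth at most $2w/w_0$. By \eqref{eq:total}, these calls have total depth at most $20m/w_0$. The expected total depth is thus at most
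\[
m+20m/w_0+8\,\E F=(1+O(1/K))\,m.
\]

Finally, apply Lemma~\ref{lem:retry}. An output has at most $m$ pairs, so scanning it costs $O(m\log w_0)$. The error probability drops to $\epsilon$, and by Wald's identity the expected cost is multiplied by at most $1/(1-q-\epsilon)=1+O(1/K)$. This gives the recurrence.
\end{proof}

Charging by response matters in this last calculation. Charging every successor its worst-case depth $w$ would lose a constant factor at each level, and would give a bound exponential in $K$.

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Let $K=8d$, and let $\cA$ be the set of $K$-tuples of pairs that are consistent with some hypothesis in $\cH$. Any $K$ points have at most $(8e)^d<(3/2)^{8d}$ labelings by $\cH$, so $\cA$ is a sparse $K$-family. Run $\Follow_K(\cA,T)$, and replace its output by an arbitrary root-to-leaf path if it is a violation. Since $h^*\in\cH$, no violation of $\cA$ is true. Hence we obtain the true path with probability at least $1-\epsilon\ge\frac34$. The recurrence in Lemma~\ref{lem:main} gives
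\[
C_K\le(1+O(1/K))^K\cdot K\cdot O(\log w_0)=O(d\log(2d)).
\]
Applying Lemma~\ref{lem:retry} with $\Scan_\delta$ completes the proof.
\end{proof}

\subsection{A lower bound for both dimensions}

The next theorem shows that Theorem~\ref{thm:ldim} is tight, and that Theorem~\ref{thm:vc} is tight up to a factor of $\log d$.

\begin{theorem}\label{thm:lower}
For all integers $\kappa\ge10$ and $L\ge\kappa$, with $n:=2^\kappa$, there is a finite class $\cH$ such that
\[
\VC(\cH)\le8\kappa+26,\quad \Ldim(\cH)\le n^2,\quad D(\cH)=O(nL),\quad N(\cH)=\Omega(nL\kappa).
\]
Thus $\price(\cH)=\Omega(\kappa)$, which is both $\Omega(\VC(\cH))$ and $\Omega(\log\Ldim(\cH))$.
\end{theorem}

The target hides a set, together with an approximate running count of its elements. A query can be positive only if it lists almost all the elements counted so far. This keeps the VC dimension small. The count is too coarse, however, to reveal a single missed element.

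\begin{proof}
There are $n$ ordered blocks, each with $L$ cells. Let $B:=8\kappa+24$. A hypothesis is indexed by $(Y,q)$. Here $Y$ is a set with at most one cell from each block, and $q=(q_1,\ldots,q_n)$ is an integer vector with
\[
Y_t-B\le q_t\le Y_t,
\]
where $Y_t$ is the number of cells of $Y$ in the first $t$ blocks. Set $Y_0=q_0=0$. Encode $q$ as a binary string by writing each $q_t+B$ with $u:=\kappa+1$ bits.

A point of $\cX$ has the form $(S,\sigma)$, where $S$ is a set of cells and $\sigma$ is a binary string of length at most $nu$. Let $t=\lfloor|\sigma|/u\rfloor$, and let $v$ be the count encoded by the $t$-th entry of $\sigma$, with $v=0$ if $t=0$. We require that $S$ use only blocks of index at most $t+1$, and that $|S|\ge v$. Define
\[
h_{Y,q}(S,\sigma)=1\iff S\subseteq Y\text{ and $\sigma$ is a prefix of the encoding of $q$}.
\]

\medskip\noindent\emph{Noise-free queries.}
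Suppose that the learner knows the part $S$ of $Y$ in the first $t$ blocks, and the encoding $\sigma$ of $q_1,\ldots,q_t$. It queries $(S\cup\{c\},\sigma)$ for each cell $c$ in block $t+1$. These points are in $\cX$, because $|S|=Y_t\ge q_t$. It then reads $q_{t+1}$ one bit at a time, by querying the updated set with the known string followed by $0$. This point can fail to be in $\cX$ only at the last bit, and in that case the bit must be $1$. Thus $(Y,q)$ can be recovered from $h_{Y,q}$, and $D(\cH)\le n(L+u)=O(nL)$.

\medskip\noindent\emph{The dimensions.}
Consider the online learner that predicts $1$ exactly when $S$ is contained in the union of the sets of earlier positive examples, and $\sigma$ is empty or is a prefix of the string of one of them. It errs only on positive examples, and each mistake reveals a new cell or a new bit. Hence $\Ldim(\cH)\le n+nu\le n^2$.

Let $W\subseteq\cX$ be a nonempty shattered set, and let $h_{Y,q}$ label all of $W$ by $1$. Choose $(S^*,\sigma^*)\in W$ with the longest string, and let $t=\lfloor|\sigma^*|/u\rfloor$. All strings in $W$ are prefixes of $\sigma^*$. The union $U$ of the sets in $W$ is a subset of $Y$ in blocks of index at most $t+1$, so
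\[
|U|\le Y_t+1\le q_t+B+1\le|S^*|+B+1.
\]
If $h_{Y',q'}$ labels $(S^*,\sigma^*)$ by $1$, then its labels on $W$ are determined by $Y'\cap(U\setminus S^*)$. Therefore $2^{|W|-1}\le2^{B+1}$, and $\VC(\cH)\le B+2$.

\medskip\noindent\emph{A distribution over targets.}
Independently for each block, let $Y$ contain no cell with probability $\frac12$, and a uniformly random cell otherwise. For each dyadic interval $I\subseteq\{1,\ldots,n\}$, independently draw $z_I\in\{0,1,\ldots\}$ with $\Pr[z_I=j]$ proportional to $2^{-j/2}$. Let $\mu$ be the law of $\omega=(Y,z)$, and set
\[
q_t:=Y_t-\sum_{I\ni t}z_I.
\]
If all these sums are at most $B$, then $\omega$ defines a hypothesis $h_\omega:=h_{Y,q}$. Call $\omega$ \emph{typical} if all the sums are at most $B-1$ and at least $n/4$ blocks are empty.

Each $t$ lies in $\kappa+1$ dyadic intervals, and $\E[2^{z_I/4}]=1+2^{-1/4}<2$. Thus some sum reaches $B$ with probability at most $n2^{\kappa+1-B/4}=1/32$. By Hoeffding's inequality, fewer than $n/4$ blocks are empty with probability at most $e^{-n/8}\le1/32$. So $\omega$ is typical with probability at least $15/16$.

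Let $\omega$ be typical, and let $c$ be a cell in an empty block $s$. Fix a partition of $\{s,\ldots,n\}$ into at most $\kappa$ dyadic intervals, depending only on $s$. Define $\omega^c$ by adding $c$ to $Y$ and adding $1$ to $z_I$ for each of these intervals. Then $\omega^c$ defines a hypothesis with the same vector $q$, and
\begin{equation}\label{eq:mass}
\mu(\omega^c)\ge\frac{\mu(\omega)}{L\sqrt n}.
\end{equation}
A point $(S,\sigma)$ can distinguish $h_\omega$ from $h_{\omega^c}$ only if $S\setminus Y=\{c\}$. For a given $\omega$, each query therefore serves at most one cell $c$.

\medskip\noindent\emph{Noisy queries.}
Consider a learner with error probability at most $1/3$ and at most $M$ expected queries on every target. By Markov's inequality, on every target it succeeds within $6M$ queries with probability at least $1/2$. Let $P_\omega(\tau)$ denote the probability of a complete transcript $\tau$ under $h_\omega$. By averaging, we can fix the internal randomness of the learner so that
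\[
\sum_{(\omega,\tau)\in G}\mu(\omega)P_\omega(\tau)\ge\frac13,
\]
where $G$ is the set of all $(\omega,\tau)$ such that $\omega$ is typical, and $\tau$ has at most $6M$ queries and output $h_\omega$.

Fix $(\omega,\tau)\in G$. The empty blocks contain at least $nL/4$ cells, so at least $nL/8$ of these cells are served by at most $j:=48M/(nL)$ queries of $\tau$. For each such cell $c$ we have $P_{\omega^c}(\tau)\ge\lambda^jP_\omega(\tau)$.

The map $(\omega,\tau,c)\mapsto(\omega^c,\tau)$ is injective. Indeed, the output of $\tau$ determines $Y$. Together with $\omega^c$, this determines $c$, and hence $\omega$. The probabilities of distinct outcomes sum to at most $1$, so \eqref{eq:mass} gives
\[
1\ge\frac13\cdot\frac{nL}{8}\cdot\frac{\lambda^j}{L\sqrt n}=\frac{\sqrt n}{24}\,\lambda^j.
\]
Hence $j\log(1/\lambda)\ge\kappa/2-\log24$. Since $\kappa\ge10$, this gives $M=\Omega(nL\kappa)$.
\end{proof}

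\section{Conclusions}\label{sec:conc}

Independent label noise changes the query complexity of a VC class by only a constant factor, on every pool, and no other classes have this property. The worst-case factor is $\Theta(\log\ell)$ in terms of the Littlestone dimension. In terms of the VC dimension it lies between $\Omega(d)$ and $O(d\log d)$.

We have not closed this last logarithmic gap. A second question concerns computation. Evaluating the nested families $\cA_R$ directly takes $m^{O(d)}$ consistency checks, which is polynomial only for fixed $d$. It is open whether the same number of queries can be achieved with polynomially many checks in both $m$ and $d$.

\end{document}
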